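\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dp}{\mathcal{D}_{\rm per}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ord}{\operatorname{ord}}

\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]

\begin{document}
\title{Exact Uniqueness of the Sparsest Time-Frequency Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the sparsest decomposition of a signal over the Hou--Shi dictionary of intrinsic mode functions determines its instantaneous frequencies. The known uniqueness results are approximate, and they assume slow modulation and well-separated frequencies. We prove exact uniqueness with neither assumption, for any number of modes, and against all competing decompositions. For periodic data, uniqueness can fail only if two instantaneous frequencies are proportional, or if two phases are generated by finite Blaschke products of the same radius. Both exceptions occur. For non-periodic data, uniqueness holds for almost all phases, even in the presence of an unknown trend. For generic phases and competing modes of bounded size and modulation degree, we also show that the error in the envelopes and instantaneous frequencies is linear in the noise. The constant does not depend on the number of oscillations, and the data may be restricted to any set of positive measure. The main idea is to read the constraint $\theta'\in V(\theta)$ as an algebraic differential equation.
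\end{abstract}

\section{Introduction}

Adaptive methods in time-frequency analysis describe a signal as a sum of a few oscillations $a_k(t)\cos\theta_k(t)$, and interpret $\theta_k'$ as an instantaneous frequency. The Empirical Mode Decomposition \cite{Huang98} and the synchrosqueezed wavelet transform \cite{DLW11} are two well-known examples. Since a signal can be written in this form in infinitely many ways, every such method faces the same question. Is the instantaneous frequency a property of the signal, or only of the algorithm that produced it?

Hou and Shi \cite{HS13} proposed to settle this by sparsity. They call $a\cos\theta$ an intrinsic mode function on $[0,1]$ if $\theta'\ge0$ and both $a$ and $\theta'$ belong to
\begin{equation}\label{V}
V(\theta)=\mbox{span}\left\{\cos\frac{j\theta}{N},\ \sin\frac{j\theta}{N}:\ 0\le j\le\lambda N\right\},\qquad \lambda\le\frac12 .
\end{equation}
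Here $N$ is the number of complete oscillations for periodic data, and twice that number for general data. With $\D$ denoting the dictionary, the instantaneous frequencies of $f$ are defined through the problem
\begin{equation}
(P)\qquad \mbox{Minimize}\ M\qquad\mbox{subject to}\quad f=\sum_{k=1}^Ma_k\cos\theta_k,\quad a_k\cos\theta_k\in\D .
\end{equation}
In the noisy version $(P_\delta)$, the residual may have $L^2$ norm up to $\delta$.

This definition is meaningful only if $(P)$ has a single solution. The dictionary is highly redundant, and the existing analysis therefore relies on scale separation. The modulations must be slow, with a small parameter $\e$, and consecutive frequencies must stay a fixed ratio apart. Under these assumptions, the decomposition is unique up to an error controlled by $\e$ \cite{LSH15}. That error is present even without noise, and crossing frequencies are excluded.

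We show that for the dictionary built on (\ref{V}) no separation is needed, and that uniqueness is exact. For periodic data, \emph{every} finite sum of modes is the unique solution of $(P)$ for its own signal, unless two of its frequencies are proportional or two of its phases are generated by Blaschke products of the same radius (Theorem \ref{periodic}). The modes may be arbitrarily many, they may oscillate only a few times, and their frequencies may cross or nearly coincide. Neither exception can be removed. In particular, we construct a signal with two sparsest decompositions, of three modes each, that have no instantaneous frequency in common. For non-periodic data, we prove uniqueness for a class of phases of full measure, and we recover a trend as well (Theorems \ref{general} and \ref{generic}). In all these results the competing decomposition is arbitrary.

We then consider imperfect data. Over the whole dictionary, the problem $(P_\delta)$ turns out to be trivial, because single modes are dense in $L^2$. Once the size of the modes and the number of harmonics in their modulations are bounded, generic decompositions are Lipschitz stable (Theorem \ref{stable}). There is no error floor, and one constant serves for all numbers of oscillations. Without noise, it suffices to have one more random sample than there are real parameters (Corollary \ref{samples}).

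The reason for this rigidity is that $\theta'\in V(\theta)$ is a differential equation. It says that $e^{i\theta/N}$ solves a rational autonomous equation of first order. By a theory that begins with Rosenlicht \cite{Ros74}, solutions of such equations are rarely algebraically dependent. This theory gives no independence for equations that can be integrated by a logarithm. These do occur in the dictionary, and they produce the counterexample mentioned above. We treat them by studying the monodromy of the modes in complex time.

We remark that our results concern identifiability. We do not give an efficient global algorithm for $(P)$, and our stability constant is not explicit.

Section 2 reviews earlier work and the tools that we borrow. Section 3 contains the uniqueness theorems, and Section 4 gives examples that show their scope and their limits. Sparse samples and intra-wave modulation are treated in Section 5, and noise in Section 6. We conclude in Section 7. The monodromy argument is given in the Appendix.

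\section{Brief review of the existing results}

\subsection{Uniqueness of decompositions}

\noindent{\bf Finite dictionaries.}
A representation with $M$ atoms is the unique sparsest one if every linear relation in the dictionary involves more than $2M$ atoms \cite{DE03}. We also proceed by studying linear relations. Coherence estimates cannot exclude them here, since two modes can be arbitrarily close to each other.

\vspace{3mm}
\noindent{\bf Data with scale separation.}
Daubechies, Lu and Wu \cite{DLW11} introduced a model in which $a'$ and $\theta''$ are small relative to $\theta'$. Chen, Cheng and Wu \cite{CCW14} proved that well-separated decompositions in this model are identifiable up to a small error. The closest work to ours is that of Liu, Shi and Hou \cite{LSH15}, who proved the corresponding statement for the sparsest decomposition. These papers define their classes by bounds on derivatives. They therefore cover modes that are not in $\D$, and only approximate uniqueness can hold in their setting. See \cite{TH16} for more on the non-uniqueness of general representations.

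\vspace{3mm}
\noindent{\bf Exact recovery of one mode.}
Hou, Shi and Tavallali \cite{HST14} proved that the nonlinear matching pursuit recovers one periodic mode and its local mean exactly. They assume many oscillations, a good initial guess, and a frequency that is a trigonometric polynomial in $t$.

\subsection{Algebraic tools}

\noindent{\bf Autonomous differential equations.}
Algebraic relations among solutions of first order autonomous equations were studied by Rosenlicht \cite{Ros74}, using a method of Ax \cite{Ax71}, and later by Hrushovski and Itai \cite{HI03} and by Noordman, van der Put and Top \cite{NPT22}. Lemma \ref{rosenlicht} below belongs to this theory and is not new. The use of residues in Theorem \ref{generic} is also familiar there.

\vspace{3mm}
\noindent{\bf Monodromy.}
It is a standard idea to study linear relations among branches of algebraic functions through representations of the monodromy group; see for example \cite{PM09}. We combine it with Jordan's classical argument on primitive groups \cite[Section 7.4]{DM96}.

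\section{Exact uniqueness for the data without scale separation}

\subsection{Dictionary}

Let $T_n$ be the space of real trigonometric polynomials of degree at most $n$. We identify $p(x)\in T_n$ with a Laurent polynomial in $z=e^{ix}$, and we count its zeros in $\C^*=\C\setminus\{0\}$.

\begin{definition}[Clocks and modes]
A clock is a function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi'=p(\phi)>0$, where $p$ is a real trigonometric polynomial. It is periodic if $\phi(1)=2\pi$. A mode with clock $\phi$ and carrier $N\in\{1,2,\dots\}$ is a function $a\cos\theta$ with
\begin{equation}\label{mode}
\theta=N\phi+\beta,\qquad a=A(\phi)\not\equiv0,\qquad A,p\in T_{N/2},\quad\beta\in\R .
\end{equation}
From now on $\D$ is the set of all modes, and $\Dp$ is the set of modes with periodic clocks.
\end{definition}

A nonconstant solution of $\phi'=p(\phi)$ has no stationary point. Hence $\D$ contains both dictionaries of \cite{HS13} for every $\lambda\le1/2$, and $\Dp$ is the periodic one with $\lambda=1/2$. Uniqueness over these sets implies uniqueness over any subset that contains the given modes. We call two modes \emph{identical} if $(\wt a,\wt\theta)=((-1)^la,\theta+l\pi)$ for an integer $l$, and we refer to this substitution as a sign change.

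\begin{definition}[Regular clock]
A clock $\phi$ is regular if no nonconstant rational function $y$ of $e^{i\phi}$ satisfies an equation $y'=Q(y)$ with $Q$ a complex polynomial.
\end{definition}

By a \emph{trend} we mean a rational function of $t$ and of finitely many exponentials $e^{ct}$, $c\in\C$. This includes polynomials and the trends used in the examples of \cite{HS13}.

\subsection{Uniqueness for general data}

\begin{theorem}\label{general}
Let $f_1,\dots,f_M\in\D$ have regular clocks $\phi_1,\dots,\phi_M$, no two of which are proportional. Suppose that on some subinterval of $[0,1]$
\begin{equation}\label{two}
r+\sum_{k=1}^Mf_k=\wt r+\sum_{j=1}^{\wt M}\wt f_j,
\end{equation}
where $r,\wt r$ are trends and the $\wt f_j\in\D$ are arbitrary. Then each $f_k$ is the sum of those $\wt f_j$ whose clocks are proportional to $\phi_k$. In particular $\wt M\ge M$. If $\wt M=M$, then $\wt r=r$ and, after renumbering, $\wt f_k$ and $f_k$ are identical.
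\end{theorem}

\begin{theorem}\label{generic}
Let $n\ge2$. Almost every $p\in T_n$ has $2n$ simple zeros and generates only regular clocks.
\end{theorem}

We work in the field of germs of meromorphic functions at $t=0$. A nonconstant germ $x$ is called \emph{autonomous} if $x'\in\C(x)$. In this case $\omega_x=dx/x'$ is a rational $1$-form on the $x$-sphere. By L\"uroth's theorem, every subfield $\C\subsetneq L\subset\C(x)$ that is closed under differentiation equals $\C(y)$ for an autonomous $y=h(x)$. Then $\omega_x=h^*\omega_y$, so that
\begin{equation}\label{order}
\ord_\xi\omega_x+1=e_\xi\left(\ord_{h(\xi)}\omega_y+1\right),
\end{equation}
where $e_\xi$ is the local degree of $h$ at $\xi$. Thus the preimages of zeros are zeros, and the preimages of poles are poles. We will use the following facts, in which zeros are counted without multiplicity.

\begin{itemize}
\item[(F1)] The form $\omega_y$ has at most one zero if and only if, after a M\"obius change of $y$, we have $y'=Q(y)$ with $Q$ a polynomial. To see this, move the zero to $\infty$. If $\omega_y$ has no zero, it has one double pole or two simple poles, and then $\C(y)$ is $\C(t)$ or $\C(e^{ct})$.
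\item[(F2)] If $z=e^{i\phi}$ and $\deg p=n$, then $\omega_z=dz/(izp)$ has order $n-1$ at $0$ and $\infty$, and it has no zero in $\C^*$. So for autonomous $y=h(z)$, the form $\omega_y$ has at most two zeros. If it has two, then $h$ is totally ramified at $0$ and $\infty$. In that case $\C(y)=\C(z^j)$ with $j=\deg h$, and the zeros are the points $z^j=0,\infty$.
\end{itemize}
Hence $\phi$ is regular exactly when $\omega_y$ has two zeros for every autonomous $y\in\C(z)$. The proof of Theorem \ref{general} rests on two lemmas.

\begin{lemma}\label{rosenlicht}
Let $x_1,\dots,x_r$ be autonomous, with $x_1$ algebraic over $\C(x_2,\dots,x_r)$. Suppose that $\C(x_1)$ contains neither $t$ nor any $e^{ct}$ with $c\ne0$. Then $\C(x_1)\cap\C(x_k)\ne\C$ for some $k\ge2$.
\end{lemma}

\begin{proof}
After discarding some of $x_2,\dots,x_r$, we may assume that any $r-1$ of the $x_k$ are algebraically independent. Let $K=\C(x_1,\dots,x_r)$. In the space of differentials $\Omega_{K/\C}$, the forms $\omega_k=\omega_{x_k}$ satisfy exactly one $K$-linear relation up to a factor. We write it as $\sum c_k\omega_k=0$, with $c_1=1$ and all $c_k\ne0$. The Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ annihilates each $\omega_k$. Thus $\sum_{k\ge2}c_k'\omega_k=0$, and the $c_k$ are constants.

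Let $\gamma_1,\dots,\gamma_s$ be a $\Z$-basis of the group generated by the residues of all the $c_k\omega_k$. Partial fractions give
\[
c_k\omega_k=dv_k+\sum_j\gamma_j\frac{dg_{kj}}{g_{kj}},\qquad v_k,g_{kj}\in\C(x_k).
\]
With $v=\sum_kv_k$ and $g_j=\prod_kg_{kj}$, we get $dv+\sum_j\gamma_j\,dg_j/g_j=0$. When the constants $\gamma_j$ are linearly independent over $\mathbb Q$, such an identity forces $v$ and all $g_j$ to be constant \cite[Proposition 4]{Ros76}. So each of the families $(dv_k)_k$ and $(dg_{kj}/g_{kj})_k$ has sum zero. Choose one of them, say $(\eta_k)_k$, with $\eta_1\ne0$.

By the uniqueness of the relation, $\eta_k=\mu c_k\omega_k$ for a single $\mu\in K^*$. This equation shows that $\mu\in\C(x_k)$ for every $k$. If $\mu$ were constant, we would have $v_1'=\mu$ or $g_{1j}'=\mu g_{1j}$, contrary to the hypothesis.
\end{proof}

\begin{corollary}\label{transc}
Let $\phi$ be a regular clock, and let $\psi_1,\dots,\psi_r$ be clocks that are not proportional to $\phi$. Then $z=e^{i\phi}$ is transcendental over the field generated by the $e^{i\psi_k}$ and all trends.
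\end{corollary}

\begin{proof}
Otherwise Lemma \ref{rosenlicht} gives $\C(z)\cap\C(x)=\C(y)$ with $y$ autonomous, where $x$ is $t$, some $e^{ct}$, or some $e^{i\psi_k}$. By regularity $\omega_y$ has two zeros. So $\omega_x$ has zeros, and $x=e^{i\psi_k}$. By (F2), $\C(y)=\C(z^j)=\C(x^l)$, and both generators have their zero and pole at the two zeros of $\omega_y$. Hence $z^j=cx^{\pm l}$, and $\psi_k$ is proportional to $\phi$. This is a contradiction.
\end{proof}

\begin{lemma}\label{single}
If two modes are equal as functions and the ratio of their clocks is a rational constant, then they are identical.
\end{lemma}

\begin{proof}
Replacing $(N,\phi)$ by $(qN,\phi/q)$, with $q$ a positive integer, preserves (\ref{mode}). So we may assume that the clocks are equal, and then $A(x)\cos(Nx+\beta)=\wt A(x)\cos(\wt Nx+\wt\beta)$ for all $x$. Say $\wt N\ge N$. The second cosine has $2\wt N$ zeros modulo $2\pi$, and $A$ has at most $N$. Hence the two cosines have at least $2\wt N-N$ common zeros. If $\wt N>N$, two of these are at distance $\pi/\wt N<\pi/N$, which is impossible. So $\wt N=N$, and a common zero gives $\wt\beta-\beta\in\pi\Z$.
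\end{proof}

\begin{proof}\textbf{of Theorem \ref{general}}:
By analyticity, (\ref{two}) holds for the germs at $0$. Fix $k$. If $c\phi_k$ is a clock with polynomial $\wt p$, then $\wt p(cx)=cp_k(x)$. Since $p_k$ is nonconstant, $c$ is rational. Let $Y$ be $f_k$ minus the sum of the $\wt f_j$ whose clocks are proportional to $\phi_k$. Then $Y$ is a trigonometric polynomial in $\phi_k/q$ for some integer $q$. It has no constant term, because $\deg A<N$ in (\ref{mode}).

By (\ref{two}), $Y$ lies in the field generated by the trends and the exponentials of the remaining clocks. If $Y\ne0$, then $e^{i\phi_k}$ is algebraic over this field, which contradicts Corollary \ref{transc}. So $Y=0$. Different $k$ use disjoint nonempty sets of the $\wt f_j$, and the other assertions follow from Lemma \ref{single}.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{generic}}:
Almost every $p$ has the form $cz^{-n}\prod_{j=1}^{2n}(z-\xi_j)$ with distinct $\xi_j\in\C^*$. The residues $r_j$ of $\omega_z$ at $\xi_j$ satisfy
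\[
\frac{r_2}{r_1}=-\left(\frac{\xi_1}{\xi_2}\right)^{1-n}\prod_{j\ge3}\frac{\xi_1-\xi_j}{\xi_2-\xi_j},
\]
which is a nonconstant function of the zeros. So the complex $p$ for which some ratio of two residues has a given value lie in a proper algebraic subset of $\C^{2n+1}$. Such a subset meets $T_n$ in a null set. Hence, for almost every $p\in T_n$, no two residues have a rational ratio.

Take such a $p$ and an autonomous $y=h(z)$. All preimages of $h(\xi_j)$ are poles of $\omega_z$, and their residues are integer multiples of one number. So $\xi_j$ is the only preimage. Thus $h$ is totally ramified at $2n\ge4$ points, and the Riemann--Hurwitz formula gives $\deg h=1$. Therefore $\omega_y$ has two zeros.
\end{proof}

\subsection{Uniqueness for periodic data}

For periodic data we can treat all clocks, regular or not. Note that proportional periodic clocks are equal.

\begin{definition}[Blaschke clock]
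A periodic clock $\phi$ is a Blaschke clock if
\begin{equation}\label{blaschke}
B\big(e^{i\phi(t)}\big)=e^{2\pi i\nu t}
\end{equation}
for a finite Blaschke product $B$ of degree $\nu\ge1$. Its radius is $|B(0)|^{1/\nu}$.
\end{definition}

Two choices of $B$ satisfy $B_1^{\nu_2}=B_2^{\nu_1}$, so the radius is well defined.

\begin{theorem}\label{periodic}
Let $f=f_1+\dots+f_M$ with $f_k\in\Dp$. Suppose that the clocks of the $f_k$ are distinct, and that no two of them are Blaschke clocks of the same radius. Then, up to order and sign changes, this decomposition is the only solution of $(P)$ over $\Dp$.
\end{theorem}

This is a consequence of the following description of the linear relations in the dictionary, whose proof is given in the Appendix.

\begin{theorem}\label{relations}
Let $\phi_1,\dots,\phi_r$ be distinct periodic clocks, and let $R_1,\dots,R_r$ be nonconstant real trigonometric polynomials such that $\sum_kR_k(\phi_k)$ is constant. Let $\phi$ be any one of these clocks.
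\begin{itemize}
\item[(a)] The clock $\phi$ is a Blaschke clock, and at least two of the others have the same radius.
\item[(b)] Let $\nu$ be the least degree in (\ref{blaschke}), and let $m$ be the greatest common divisor of the harmonics that occur in $p$. Then the translates $\phi(t+j/\nu)-\phi(j/\nu)$, $j\in\Z$, form $\nu/m$ distinct clocks, and all of them occur among $\phi_1,\dots,\phi_r$.
\end{itemize}
\end{theorem}

\begin{proof}\textbf{of Theorem \ref{periodic}}:
Subtract a second decomposition, with $\wt M$ modes, from the given one, and collect the terms by clock. Each clock carries a trigonometric polynomial without constant term. Let $\Lambda$ be the set of clocks for which this polynomial is nonzero. By Theorem \ref{relations}, $\Lambda$ consists of Blaschke clocks, and it splits by radius into $c\ge0$ classes of at least three clocks each.

Each class contains at most one clock of the given decomposition, so it contains at least two clocks of the second. At least $M-c$ of the given clocks lie outside $\Lambda$, and each of these also occurs in the second decomposition. Hence $\wt M\ge M+c$. If $\wt M\le M$, then $\Lambda$ is empty and the modes agree one by one. They are identical by Lemma \ref{single}.
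\end{proof}

\section{Examples}

\noindent\textbf{Example 1: Many crossing modes.}
Let $p(x)=c(2-\cos x)(3-\cos x)$, with $c$ chosen so that the clock $\phi$ is periodic. The residues of $\omega_z$ at its two poles in the unit disc have the irrational ratio $-\sqrt{8/3}$. By Lemma \ref{onezero}, $\phi$ is regular. So are its translates $\phi(t+s)-\phi(s)$, and these are distinct for $0\le s<1$. By Theorem \ref{general}, for any $M$ and any distinct $s_k\in[0,1)$,
\[
f(t)=\sum_{k=1}^M\cos\big(4\phi(t+s_k)\big)
\]
is the unique sparsest decomposition of $f$ over $\D$. Each mode has only four oscillations, and every two of the frequencies cross.

\vspace{3mm}
\noindent\textbf{Example 2: Equal clocks.}
For every $\beta$ we have
\[
a\cos\theta+b\sin\theta=(a\cos\beta-b\sin\beta)\cos(\theta+\beta)+(a\sin\beta+b\cos\beta)\sin(\theta+\beta).
\]
So the first hypothesis of Theorem \ref{periodic} cannot be dropped.

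\vspace{3mm}
\noindent\textbf{Example 3: Two sparsest decompositions with different frequencies.}
The Blaschke product $H(z)=z^5(2z-1)/(2-z)$ has five critical points in the unit disc. Four of them are at $0$, and the fifth is a point $c\in(0,1/2)$. Put
\[
B=\frac{H-H(c)}{1-H(c)H},\qquad p=\frac{12\pi B(z)}{zB'(z)} .
\]
The only critical points of $B$ in $\C^*$ are its double zero $c$ and its double pole $1/c$. Hence $p$ is a Laurent polynomial of degree $5$, and it is positive on the unit circle. Its clock $\phi$ satisfies $B(e^{i\phi})=e^{12\pi it}$ and is periodic. Since $B$ has a simple zero, it is not a proper power, and so the least degree in (\ref{blaschke}) is $\nu=6$.

For $A\in T_5$, let $f_0=A(\phi)\cos10\phi$ and $f_j(t)=f_0(t+j/6)$. The sum $f_0+\dots+f_5$ is the sum of a Laurent polynomial of degree at most $15$ over the six roots of $B(z)=\zeta$, where $\zeta=e^{12\pi it}$. It is therefore a rational function of $\zeta$ that is real on the unit circle. Its only possible poles are $B(0)$ and $B(\infty)$, with order at most $15/5=3$. Such functions form a real space of dimension $7$, while $\dim T_5=11$. So there is an $A\ne0$ with
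\[
f:=f_0+f_1+f_2=-f_3-f_4-f_5 .
\]
In Theorem \ref{relations}(b), $m$ divides both $5$ and $6$, so the six clocks are distinct. A decomposition of $f$ over $\Dp$ that misses one of the first three clocks must, by the same statement, contain all of the last three. Thus both decompositions solve $(P)$ over $\Dp$, and the second hypothesis of Theorem \ref{periodic} cannot be dropped either.

\vspace{3mm}
\noindent\textbf{Example 4: Single modes are dense.}
For an integer $J\ge1$ and $0<r<1$, the polynomial $p=2\pi(1+r\cos Jx)/\sqrt{1-r^2}$ generates a periodic clock. As $r\to1$, the measure $dx/p$ concentrates equally at the points $x_j=(2j+1)\pi/J$, $0\le j<J$. Hence $\phi(t)\to x_j$ for $j/J<t<(j+1)/J$. We can prescribe the values of $A\in T_J$ at these points. If $N$ is a multiple of $2J$, then $A(\phi)\cos N\phi$ converges in $L^2$ to the step function with these values. So, for every $\lambda>0$, every $f\in L^2$ and every $\delta>0$, the minimum in $(P_\delta)$ is at most $1$. Any stability theorem must therefore restrict the competing modes.

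\section{Generalizations of the uniqueness theorems}

\subsection{Data with sparse samples}

The following consequence of Theorem \ref{general} uses a standard dimension count, as in Sontag \cite{Son02}.

\begin{corollary}\label{samples}
Let $f=f_1+\dots+f_M$ with modes as in Theorem \ref{general}. Fix an integer $\ell$, and put $q=M(4\ell+3)$. For almost every $(t_0,\dots,t_q)\in[0,1]^{q+1}$, the following holds. If a sum of at most $M$ modes with $A,p\in T_\ell$ and arbitrary carriers agrees with $f$ at $t_0,\dots,t_q$, then its modes are identical to $f_1,\dots,f_M$.
\end{corollary}

\begin{proof}
There are countably many choices of carriers, so we fix one. The competing sum $\wt f_\vartheta(t)$ is analytic in $t$ and in its parameters $\vartheta\in\R^q$. Let $\Theta$ be the open set where $\wt f_\vartheta\not\equiv f$. The equations $\wt f_\vartheta(t_i)=f(t_i)$ define a real analytic subset of $\Theta\times(0,1)^{q+1}$ with finite fibers over $\Theta$. This subset is a countable union of manifolds of dimension at most $q$, so its projection to $(0,1)^{q+1}$ is a null set. For samples outside this set, agreement implies $\wt f_\vartheta\equiv f$, and Theorem \ref{general} applies.
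\end{proof}

\subsection{Data with intra-wave frequency modulation}

Following Wu \cite{Wu13}, Hou and Shi also consider modes $a\,s(\theta)$ with an unknown periodic shape function $s$. Apart from Lemma \ref{single}, the proofs of Theorems \ref{general} and \ref{periodic} use only that a mode is a nonzero trigonometric polynomial in its clock without constant term. This remains true when $s$ is a nonzero trigonometric polynomial of mean zero and of any degree. Both theorems therefore extend to such modes. The conclusion is then that each $a_ks_k(\theta_k)$ is determined as a function, and that $\theta_k'$ is determined up to a constant factor.

\section{Error analysis for noisy and incomplete data}

In view of Example 4, we bound the modulations of the competing modes. We put no bound on their carriers.

\begin{definition}[Bounded modulation]
The set $\D(\ell,\kappa)$ consists of the modes (\ref{mode}) with $A,p\in T_\ell$, and with $|a|\le\kappa$ and $\kappa^{-1}\le\phi'\le\kappa$ on $[0,1]$.
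\end{definition}

\begin{theorem}\label{stable}
Fix regular clocks $\phi_1,\dots,\phi_M$, no two of which are proportional, whose polynomials $p_k$ have only simple zeros. Fix also nonzero envelopes $a_k=A_k(\phi_k)$, numbers $\ell,\kappa$, and a set $E\subset[0,1]$ of positive measure. Then there are $C,\delta_0>0$ with the following property. Let
\[
f=\sum_{k=1}^Ma_k\cos\theta_k,\qquad\theta_k=N_k\phi_k+\beta_k,
\]
with any integers $N_k\ge2\max(\deg A_k,\deg p_k)$ and any real $\beta_k$. Let $\wt f=\sum_j\wt a_j\cos\wt\theta_j$ be a sum of $\wt M\le M$ modes of $\D(\ell,\kappa)$ with $\|f-\wt f\|_{L^2(E)}\le\delta_0$. Then $\wt M=M$ and, after renumbering and sign changes,
\begin{equation}\label{lip}
\sum_{k=1}^M\left(\|\wt a_k-a_k\|_{C^1[0,1]}+\|\wt\theta_k-\theta_k\|_{C^1[0,1]}\right)\le C\|f-\wt f\|_{L^2(E)} .
\end{equation}
\end{theorem}

For the proof we need an infinitesimal version of uniqueness and a compactness lemma.

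\begin{lemma}\label{linear}
Let $f_1,\dots,f_M\in\D$. Suppose that the $z_k=e^{i\phi_k}$ are algebraically independent, and that each $p_k$ is nonconstant with only simple zeros. Then the map $(p_k,A_k,\beta_k)_k\mapsto\sum_kf_k$, defined on $\prod_k(T_{N_k/2}\times T_{N_k/2}\times\R)$, has an injective differential at this point.
\end{lemma}

\begin{proof}
Denote variations by a dot, and suppose that $\sum\dot f_k=0$. Varying $\phi'=p(\phi)$ gives $\dot\phi=\phi'\tau$, where $\tau'=\dot p(\phi)/p(\phi)$ and $\tau(0)=0$. Hence
\begin{equation}\label{var}
\dot f_k=f_k'\tau_k+\dot A_k(\phi_k)\cos\theta_k-\dot\beta_ka_k\sin\theta_k,\qquad\tau_k'\in\C(z_k).
\end{equation}

\emph{Step 1: each $\dot f_k$ is constant.}
On $K=\C(z_1,\dots,z_M)$, the derivative $d/dt$ is the sum of the commuting derivations $D_k=z_k'\,\partial/\partial z_k$. Suppose that $G\in K$ and $G'=\sum h_k$ with $h_k\in\C(z_k)$. Then $(D_kG)'=h_k'$, so $D_kG-h_k$ is constant. Freezing the other variables at generic values, we find $G_k\in\C(z_k)$ with $G_k'=D_kG$. Thus every primitive of $h_k$ lies in $\C(z_k)+\C t$. Moreover $t\notin K$. Indeed, for $G=t$ some $G_k'$ would be a nonzero constant, and $\omega_{z_k}$ would be exact although it has simple poles.

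Let $I$ be the set of $k$ with $\tau_k\notin\C(z_k)+\C t$. We have just shown that $t$ and the $\tau_k$, $k\in I$, are $\C$-linearly independent modulo $K$. They are then also $K$-linearly independent modulo $K$. To see this, take a shortest relation, normalize one coefficient to $1$, and differentiate. The result is a shorter relation, so all the coefficients were constants.

For $k\notin I$, write $\tau_k\in c_kt+\C(z_k)$. By (\ref{var}),
\[
\sum_{k\in I}f_k'\tau_k+t\sum_{k\notin I}c_kf_k'\in K .
\]
So $I$ is empty and $\sum c_kf_k'=0$. The $f_k'$ are nonconstant functions of independent variables, so all $c_k$ vanish. Now $\tau_k$ and $\dot f_k$ lie in $\C(z_k)$, and by independence each $\dot f_k$ is constant.

\emph{Step 2: one mode.}
We drop the index $k$. By Step 1, $\dot\phi=X(\phi)$, where $X$ is rational in $z$ and $pX_x-p_xX=\dot p$. Since the zeros of $p$ are simple, a pole of $X$ in $\C^*$ would be a pole of the left side. So $X$ is a real trigonometric polynomial. If $\deg X>\deg p$, the left side has degree $\deg X+\deg p$. In either case $\deg X\le N/2$. We have
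\[
\dot f=\mbox{Re}\big[(U+iV)e^{i\theta}\big],\qquad U=A_xX+\dot A,\qquad V=A(NX+\dot\beta).
\]
The bracket is a polynomial in $z$ whose real part is constant on the unit circle. Hence it is constant, and $U+iV=cz^{-N}$.

Let $\gamma$ be the coefficient of $z^N$ in $AX$. The coefficient of $z^N$ in $U+iV$ is $\frac32iN\gamma$, so $\gamma=0$. As $A$ and $X$ are real, $U$ and $V$ then have degree less than $N$. Thus $c=0$ and $U=V=0$. Since $X(0)=0$, we obtain in turn $\dot\beta=0$, $X=0$, $\dot p=0$ and $\dot A=0$.
\end{proof}

The next lemma is a known consequence of the Noetherian property; compare \cite{FY97}.

\begin{lemma}\label{compact}
Let $F(t,\vartheta)$ be real analytic near $[0,1]\times\Pi$, where $\Pi\subset\R^q$ is compact. If $\vartheta_i\in\Pi$ and $F_i=F(\cdot,\vartheta_i)\not\equiv0$, then a subsequence of $F_i/\|F_i\|_\infty$ converges in $C^2[0,1]$ to a nonzero analytic function.
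\end{lemma}

\begin{proof}
We may assume that $\vartheta_i\to\vartheta_*$. Fix $t_0\in[0,1]$ and write $F=\sum c_j(\vartheta)(t-t_0)^j$. The ideal generated by the germs of the $c_j$ at $\vartheta_*$ is generated by finitely many of them, say $c_0,\dots,c_J$. By Krull's intersection theorem, the germ of $F$ is a combination of $c_0,\dots,c_J$ with analytic coefficients. So on a complex disc $O$ about $t_0$, we have $\sup_O|F_i|\le C\max_{j\le J}|c_j(\vartheta_i)|$ for large $i$. Every limit of the normal family $F_i/\sup_O|F_i|$ is therefore nonzero, and it cannot vanish on all of $O\cap[0,1]$. This gives $\sup_O|F_i|\le C'\|F_i\|_\infty$. Now cover $[0,1]$ by finitely many such discs and apply Montel's theorem.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{stable}}:
Suppose that the theorem fails. Then there is a sequence of pairs $f,\wt f$ with $\delta=\|f-\wt f\|_{L^2(E)}\to0$, such that the $i$th pair violates the conclusion with $C=i$. We suppress the index $i$ and pass to subsequences freely.

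The polynomials $\wt p_j$ and $\wt A_j$ are bounded by $\kappa$ on $[0,1/\kappa]$, so we may assume that they converge. We may also assume that $\wt M$ is fixed, that all phase shifts converge in $[0,2\pi]$, and that each carrier either is constant or tends to infinity. We call the mode \emph{low} or \emph{high} accordingly. A clock depends analytically on $(t,p)$. So Lemma \ref{compact} applies to differences of envelopes. It also applies to differences of phases, which are multiples of $x\phi+y\wt\phi+c$ with $(x,y,c)$ on the unit sphere.

\emph{Step 1: clusters.}
Let $\theta$ and $\wt\theta$ be the phases of any two high modes. If $\|\theta-\wt\theta\|_\infty$ stays bounded, then $\theta-\wt\theta$ converges to an analytic function, and we put the two modes in one cluster. If this norm tends to infinity, the normalized difference converges in $C^2$ to a nonzero analytic $\chi$ with $\chi(0)=0$. Integration by parts away from the finitely many zeros of $\chi'$ shows that $e^{i(\theta-\wt\theta)}\to0$ weakly in $L^2$. The same is true of $e^{i\theta}$ and $e^{i(\theta+\wt\theta)}$.

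No cluster contains two modes of $f$, because their clocks are not proportional. In each cluster $c$ we choose one phase $\theta_c$, which we take from $f$ whenever possible. If real functions $b_0$ and complex functions $b_c$ converge uniformly to $b_0^*$ and $b_c^*$, then
\begin{equation}\label{orth}
\Big\|b_0+\sum_c\mbox{Re}\big(b_ce^{i\theta_c}\big)\Big\|_{L^2(E)}^2\longrightarrow\|b_0^*\|_{L^2(E)}^2+\frac12\sum_c\|b_c^*\|_{L^2(E)}^2 .
\end{equation}

\emph{Step 2: matching the modes.}
The difference $\wt f-f$ has the form in (\ref{orth}), with $b_0$ collecting the low modes. The limits are analytic and vanish almost everywhere on $E$, so they vanish identically. By $b_0^*=0$ and Theorem \ref{general}, $\wt f$ has at least as many low modes as $f$. By $b_c^*=0$, each cluster with a mode of $f$ also contains a mode of $\wt f$. Since $\wt M\le M$, we get $\wt M=M$ and a one-to-one matching.

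By Theorem \ref{general}, the limits of the low modes of $\wt f$ and of $f$ are identical. For a high mode, $\wt a_ke^{i(\wt\theta_k-\theta_k)}\to a_k$. So the limit of $\wt\theta_k-\theta_k$ takes values in $\pi\Z$ on a dense set, and it is constant. After sign changes, $\wt a_k-a_k$ and $\wt\theta_k-\theta_k$ tend to zero for every $k$.

\emph{Step 3: the rate.}
For each low $k$, represent both modes with the common carrier $N_k\wt N_k$. Their parameters $(p,A,\beta)$ then have the same limit. The hypotheses of Lemma \ref{linear} hold there. Indeed, the $z_k$ are algebraically independent by Corollary \ref{transc}, and passing to roots of the $z_k$ preserves both independence and simple zeros.

Let $v$ be the vector of differences of the low parameters, and put
\[
\e=|v|+\sum_{k\ \rm high}\left(\|\wt a_k-a_k\|_\infty+\|\wt\theta_k-\theta_k\|_\infty\right).
\]
Then $\e\to0$, and by Lemma \ref{compact} the left side of (\ref{lip}) is $O(\e)$. Our assumption thus gives $\e>0$ and $\delta/\e\to0$. We may assume that $v/\e\to v^*$. For high $k$, we may assume that $(\wt a_k-a_k)/\e\to\alpha_k$ and $(\wt\theta_k-\theta_k)/\e\to\chi_k$ uniformly, with real analytic limits. These limits satisfy $|v^*|+\sum(\|\alpha_k\|_\infty+\|\chi_k\|_\infty)=1$.

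Now apply (\ref{orth}) to $(\wt f-f)/\e$. Here $b_0^*$ is the image of $v^*$ under the differential in Lemma \ref{linear}, and $b_k^*=\alpha_k+ia_k\chi_k$. All of them must vanish. Hence $v^*=0$ and $\alpha_k=\chi_k=0$, which is a contradiction.
\end{proof}

\begin{remark}
Suppose that the modes of $f$ lie in $\D(\ell,\kappa)$, and that $f$ is observed on $E$ with noise of norm at most $\delta\le\delta_0/2$. Then every solution of $(P_\delta)$ over $\D(\ell,\kappa)$ has exactly $M$ modes. Its instantaneous frequencies are within $2C\delta$ of the true ones on all of $[0,1]$, including the gaps in the data. The constants depend on the objects fixed in Theorem \ref{stable}, and they deteriorate when two clocks approach each other.
\end{remark}

\section{Conclusion}

In this paper, we have shown that sparsity over the Hou--Shi dictionary defines instantaneous frequencies exactly, for any number of modes and without scale or frequency separation. For periodic data, the only obstructions are equal clocks and Blaschke clocks of equal radius, and both can cause non-uniqueness. With noise, the unrestricted problem is trivial, while bounded modulation gives Lipschitz stability for generic clocks, uniformly in the carriers.

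Several questions remain. We have not classified the relations among non-periodic clocks that fail to be regular, and we have treated only shape functions with finitely many harmonics. It would also be valuable to estimate the constant in (\ref{lip}) in terms of $M$, and to find an efficient algorithm that reaches the unique solution when the frequencies are not separated.

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

Here we prove Theorem \ref{relations}. All clocks are periodic, so $p>0$ on the unit circle $\T$. We write $u=e^{2\pi it}$ and $z=e^{i\phi}$, and we denote the unit disc by $\mathbb D$.

We will use one topological observation twice. Let a rational function $h$, with no critical point on $\T$, map $\T$ onto a smooth Jordan curve, and let $\Delta$ be one side of this curve. One of the two collars of $\T$ is mapped into $\Delta$. Let $O$ be the component of $h^{-1}(\Delta)$ that contains this collar.
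\begin{itemize}
\item[(F3)] If $h:O\to\Delta$ has at most one critical value, then $O$ is one of the two discs bounded by $\T$.
\end{itemize}
Indeed, a connected finite covering of a punctured disc is a punctured disc, so $O$ is simply connected. It does not meet $\T$, and it contains a collar of $\T$.

\begin{lemma}\label{onezero}
If $y\in\C(z)$ is autonomous, then either $\omega_y$ has two zeros or $\C(y)=\C(u^j)$ for some $j\ge1$. In particular, if $\phi$ is not regular, then some $u^j$ lies in $\C(z)$, and all residues of $\omega_z$ are integer multiples of $1/(2\pi ij)$.
\end{lemma}

\begin{proof}
If $\omega_y$ has no zero, the claim follows from (F1) and the periodicity of $y$. Suppose that it has exactly one, and place this zero at $\infty$. Then $y'=Q(y)$ with $Q$ a polynomial, and $y=h(z)$ with $h^{-1}(\infty)\subset\{0,\infty\}$. If only one of these two points were a pole of $h$, then (\ref{order}) would give $\deg p\ge2\deg h$ at that point and $\deg p\le\deg h$ at the other. So both are poles.

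By (\ref{order}), every critical point of $h$ in $\C^*$ is a zero of $p$ and is mapped to a zero of $Q$. The curve $h(\T)$ is a closed orbit of the holomorphic vector field $Q$. By the index theorem, its interior $\Delta$ contains exactly one zero of $Q$. By (F3), one of the discs bounded by $\T$ is mapped into $\Delta$. This is impossible, since each of them contains a pole.
\end{proof}

Now let $\phi$ be a clock that is not regular, with $p$ nonconstant. Let $m$ be the greatest common divisor of the harmonics of $p$. Put $w=z^m$ and $n=(\deg p)/m$, and let $\nu$ be the least positive integer with $u^\nu\in\C(z)$.

\begin{lemma}\label{structure}
We have $u^\nu=g(w)$ for a rational function $g$ of some degree $d$, with the following properties.
\begin{itemize}
\item[(i)] $0<|g(0)|<1$ and $g(\infty)=1/\overline{g(0)}$.
\item[(ii)] The local degree of $g$ is $n$ at $0$ and $\infty$, and it is $1$ at all other points of $g^{-1}(\C^*)$.
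\item[(iii)] If $n=1$, then $d=1$, $\nu=m$, and $\phi$ is a Blaschke clock.
\item[(iv)] If $n\ge2$, then $d>n$, and the monodromy group of $g$ is primitive.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u^\nu=h(z)$, so that $\omega_z=dh/(2\pi i\nu h)$. This form has no pole at $0$, so $h(0)\in\C^*$. It is invariant under $z\mapsto e^{2\pi i/m}z$, so this rotation multiplies $h$ by a constant. Evaluating at $0$ shows that the constant is $1$. Thus $h=g(z^m)$. The form $\omega_w$ has order $n-1$ at $0$ and $\infty$ and no zero in $\C^*$, so (ii) follows from (\ref{order}).

The function $g$ maps $\T$ to itself and preserves its orientation. Reflection gives the formula for $g(\infty)$. Take $\Delta=\mathbb D$ in (F3), so that $O\subset\mathbb D$. If $0\notin O$, then by (ii) the only possible critical value of $g$ on $O$ is $0$. Then $O=\mathbb D$, which is absurd. So $0\in O$, and (i) follows.

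If $n=1$, then $g$ is unramified over $\C^*$, so it is the $d$th power of a M\"obius map. Thus $e^{2\pi i\nu t/d}\in\C(z)$. Periodicity and the minimality of $\nu$ give $d=1$. By (i), $g$ is an automorphism of $\mathbb D$, and (iii) follows.

Let $n\ge2$. If $w^j$ is autonomous with $j\ge1$, then $p\in\C(w^j)$, so $j=1$. Now $d=n$ would give $\C(u^\nu)=\C(w^n)$, so $d>n$. Finally, let $\C(u^\nu)\subset\C(y)\subset\C(w)$. Differentiating $u^\nu=H(y)$ shows that $y$ is autonomous. If $\omega_y$ has two zeros, the argument of (F2) gives $\C(y)=\C(w^j)=\C(w)$. Otherwise $\C(y)=\C(u^\nu)$, by Lemma \ref{onezero} and the minimality of $\nu$. So there is no proper intermediate field, which means that the monodromy group is primitive.
\end{proof}

Consider finitely many clocks as in Lemma \ref{structure}. By (i) and (ii), all roots of the equations $g(X^m)=u^\nu$ are analytic germs at $t=0$. Let $K$ be the field that they generate over $\C(u)$. Let $\G$ be its Galois group over $\C(u)$, and let $\mathcal X$ be its compact Riemann surface. For $x\in\mathcal X$ with $u(x)\in\C^*$, let $\sigma_x$ generate the stabilizer of $x$ in $\G$. Below, $x$ always denotes such a point.

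For one of the clocks, let $Z\subset K$ be the set of the $d$ roots of $g(X)=u^\nu$. Let $S(x)$ be the set of roots that have a zero or a pole at $x$. It is empty unless $u(x)^\nu$ is $g(0)$ or $g(\infty)$, in which case it has $n$ elements. By Lemma \ref{structure}, $\sigma_x$ permutes $S(x)$ in a single cycle, and it also permutes the $m$th roots of the elements of $S(x)$ in a single cycle. It fixes the other elements of $Z$ and their $m$th roots.

\begin{lemma}\label{jordan}
Let $n\ge2$ and $b\in Z$. The nonempty sets $S(x)$ that avoid $b$ cover $Z\setminus\{b\}$, and any two of them are joined by a chain of such sets in which consecutive members meet.
\end{lemma}

\begin{proof}
The monodromy group of $g$ permutes the places of its splitting field over $g(0)$ and over $g(\infty)$. Hence it permutes the sets $S(x)$. Call a subset of $Z$ connected if it is the union of a family of nonempty sets $S(x)$ that is connected by overlaps. Since $n<d$, there is a maximal proper connected subset $Y$. Its translates under the group are also maximal, so two distinct translates that meet must cover $Z$.

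By primitivity and $|Y|\ge2$, such translates exist, and so $|Y|>d/2$. Then any two translates meet, and distinct translates have disjoint complements. By primitivity again, $Z\setminus Y$ is a single point. By transitivity, we can take this point to be $b$.
\end{proof}

Let $H_b$ be the subgroup generated by the $\sigma_x$ with $b\notin S(x)\ne\emptyset$. By the lemma, its orbits are $\{b\}$ and $Z\setminus\{b\}$. Since $d\ge3$, the group $\G$ is doubly transitive on $Z$.

Next we attach representations of $\G$ to each clock. Choose $z_b$ with $z_b^m=b$ for each $b\in Z$, taking $z_w=z$. For $0\le s<m$, let $U_s$ be the complex vector space with basis $(e_b)_{b\in Z}$ and action
\[
\gamma e_b=\left(\frac{\gamma z_b}{z_{\gamma b}}\right)^se_{\gamma b},\qquad\gamma\in\G .
\]
Any trigonometric polynomial $R(\phi)$ can be written as $\sum_sz^sL_s(w)$ with Laurent polynomials $L_s$. The linear maps $\Phi_s:U_s\to K$ given by $e_b\mapsto z_b^sL_s(b)$ commute with $\G$, and
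\begin{equation}\label{expand}
R(\phi)=\sum_{s=0}^{m-1}\Phi_s(e_w).
\end{equation}
If $n=1$, all the $U_s$ have dimension one.

Let $n\ge2$. Then $U_0$ is the sum of a trivial representation and the sum-zero subspace $W_0$, which is irreducible by double transitivity. We call the projections of the $e_b$ to $W_0$ its \emph{marked vectors}. Any $d-1$ of them are linearly independent.

For $s\ne0$, put $W_s=U_s$, and call the $e_b$ its marked vectors. The operator $\sigma_x^n$ multiplies $e_b$ by $\zeta^s$ for $b\in S(x)$, where $\zeta$ is a primitive $m$th root of unity, and it fixes the other $e_b$. By Lemma \ref{jordan}, the sets $S(x)$ separate the points of $Z$. So the marked lines are exactly the joint eigenspaces of the operators $\sigma_x^n$. They are permuted transitively, and hence $W_s$ is irreducible. The eigenvalues $\zeta^s$ also show that $W_0,\dots,W_{m-1}$ are pairwise non-isomorphic. All of them have dimension at least two.

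\begin{lemma}\label{marks}
Let $W_s$ and $\wt W_{\tilde s}$ belong to two clocks with $n,\wt n\ge2$. Any isomorphism between them maps the marked lines onto the marked lines. If it maps the line of $b\in Z$ to the line of $\wt b\in\wt Z$, then $\wt b/b$ is constant.
\end{lemma}

\begin{proof}
The element $\sigma_x$ acts nontrivially on $W_s$ exactly when $S(x)\ne\emptyset$. So $S(x)$ and $\wt S(x)$ are nonempty for the same $x$. For such an $x$, consider the eigenvalues of $\sigma_x$ other than $1$. On $W_0$ they are the nontrivial $n$th roots of unity, which form a group together with $1$. On $W_s$ with $s\ne0$, they are the $n$th roots of $\zeta^s$, which do not. Hence $s$ and $\tilde s$ are both zero or both nonzero, and $n=\wt n$. If both are nonzero, the marked lines correspond, since they are the joint eigenspaces of the $\sigma_x^n$.

Let $s=\tilde s=0$. The permutation representations on $Z$ and $\wt Z$ are then isomorphic. So they have the same degree and the same kernel, and $H_b$ has two orbits on $\wt Z$. Suppose that $S(x)$ meets $S(x')$ while $\wt S(x)$ and $\wt S(x')$ are disjoint. Then $\sigma_x$ and $\sigma_{x'}$ generate an abelian permutation group of order $n^2$ on $\wt Z$, and hence on $Z$. But two commuting cycles whose supports meet are powers of each other. So this cannot happen.

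By Lemma \ref{jordan}, all the sets $\wt S(x)$ with $b\notin S(x)$ therefore lie in one orbit of $H_b$. The other orbit is fixed pointwise, so it is a single point $\wt b$. The vectors fixed by $H_b$ form the line of $b$ in $W_0$ and the line of $\wt b$ in $\wt W_0$. These lines thus correspond, which proves the first assertion.

In both cases, $\sigma_x$ moves the marked vector of $b$ exactly when $b\in S(x)$. So $b$ has a zero or a pole at $x$ if and only if $\wt b$ does. By Lemma \ref{structure}, such a point is a zero if $|u(x)|<1$ and a pole if $|u(x)|>1$. Its multiplicity is the ramification index of $u$ at $x$ divided by $n$. There are no zeros or poles over $u=0,\infty$. Thus $b$ and $\wt b$ have the same divisor on $\mathcal X$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{relations}}:
Put $y_k=R_k(\phi_k)$. By Corollary \ref{transc}, none of the clocks is regular. Form $K$ from those with nonconstant $p_k$. The only other possible clock is $2\pi t$, so all $y_k$ lie in $K$. Since $R_k$ is real and nonconstant, the poles of $y_k$ are exactly the zeros and poles of $z_k$. If $p_k$ is nonconstant, these lie over the circles $|u|=\rho_k^{\pm1}$, where $\rho_k=|g_k(0)|^{1/\nu_k}\in(0,1)$. The clock $2\pi t$ would contribute a pole over $u=0$ that no other term could cancel. So it does not occur.

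\emph{Step 1: all roots occur.}
Suppose that $n_1\ge2$. We omit the index $1$ from $g,Z,d,m,\nu,w$. At a point $x$ with $S(x)\ne\emptyset$, some conjugates of $y_1$ have a pole and others do not. So $y_1$ is not $\G$-invariant. By (\ref{expand}), it has a nonzero isotypic component of type $W$, where $W$ is one of the $W_s$ of the first clock.

Project the relation onto the $W$-isotypic part $W\otimes\mbox{Hom}_\G(W,K)$ of $K$. The constant and the clocks with $n_k=1$ contribute nothing. By (\ref{expand}) and Lemma \ref{marks}, we obtain
\[
\sum_{k\in I}v_{b_k}\otimes\Psi_k=0,\qquad 1\in I,\quad\Psi_1\ne0 .
\]
Here $I$ is the set of clocks that have a representation isomorphic to $W$, the vector $v_{b_k}\in W$ is the marked vector of a root $b_k\in Z$, and $w_k/b_k$ is constant. The $b_k$ are distinct, because $w_k/w_l$ can be constant only if $\phi_k=\phi_l$. So these marked vectors are distinct and linearly dependent. This forces $W=W_0$ and $\{b_k:k\in I\}=Z$.

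\emph{Step 2: $g$ is a Blaschke product.}
By Step 1, each root $b\in Z$ has a constant modulus $\varrho$ for real $t$. Then $g$ maps an arc of the circle $|w|=\varrho$ into $\T$. Reflecting in this circle and in $\T$ gives $g(\varrho^2w)=g(w)$, so $\varrho=1$. Thus $g:\T\to\T$ has $d$ sheets, and $g^{-1}(\T)=\T$. Since $|g(0)|<1$, the function $g$ maps $\mathbb D$ into itself and is a Blaschke product. So is $g(z^m)$, and $\nu=md$.

The roots are therefore $w(t+j/\nu)$ for $0\le j<d$. If $w_k$ is a constant multiple of $w(t+j/\nu)$, then $m_k\phi_k'(t)=m\phi_1'(t+j/\nu)$. Integration over a period gives $m_k=m$, so $\phi_k$ is the corresponding translate of $\phi_1$. This proves (b) when $n\ge2$. When $n=1$, we have $\nu=m$ by Lemma \ref{structure}(iii), and every translate equals the clock itself. In both cases $\phi_k$ is a Blaschke clock of radius $\rho_k$.

\emph{Step 3: clocks of equal radius.}
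Fix a radius $\rho$ that occurs. The terms with other radii have no poles over $|u|=\rho^{\pm1}$. Hence the sum of the $y_k$ with $\rho_k=\rho$ has no pole on $\mathcal X$, and it is constant. This sum cannot consist of a single term.

Suppose that it has exactly two terms, say $y_1$ and $y_2$. Part (b), applied to this shorter relation, excludes $d_k\ge3$. So $d_1=d_2=1$, and $w_k$ is a M\"obius function of $u^{m_k}$. The two terms have the same poles, so the equations $u^{m_k}=g_k(0)$, $k=1,2$, have the same solutions. Thus $m_1=m_2$ and $g_1(0)=g_2(0)$. Then $w_1$ and $w_2$ have the same zeros and poles, and $\phi_1=\phi_2$. This contradiction proves (a).
\end{proof}

\end{document}
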